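\documentclass[preprint,11pt]{elsarticle}

\usepackage[margin=2.4cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\post}{\hat{\rho}_{\lambda}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\begin{document}
\begin{frontmatter}
\title{A short proof of the error bound for quasi-Bayesian sparse phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sparse phase retrieval asks for a sparse vector to be recovered from noisy squares of linear measurements. Mai (2025) used PAC-Bayesian inequalities to bound the error of a Gibbs posterior with a scaled Student prior under sub-exponential noise. We give a short, self-contained proof of this bound. The Cauchy--Schwarz inequality yields a pointwise bound on the posterior density that holds for every sample, and randomness enters only through the norm of one average of independent vectors. No variational formula, Kullback--Leibler divergence or exponential moment of the excess loss is needed. The proof covers the original inverse temperature and every larger one, and the contraction rate follows in two lines. The printed statement needs two corrections, and we show that both are necessary.
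\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sc_intro}

Detectors in optics and crystallography record the intensity of a wave and lose its phase. The corresponding statistical problem is to estimate $\theta^*\in\R^p$, up to sign, from $m$ noisy squared linear measurements. When $\theta^*$ has $s^*$ non-zero entries, squared errors of order $s^*/m$, up to logarithms, are known for empirical risk minimization \cite{LM}, thresholded Wirtinger flow \cite{CLM} and mirror descent \cite{WR}.

Mai \cite{Mai} obtained the rate $s^*\log(mp/s^*)/m$ for a Gibbs posterior, following the method of Catoni \cite{Catoni}. That proof bounds every moment of the excess loss by a multiple of the excess risk and deduces two exponential inequalities. It passes both through the Donsker--Varadhan formula, combines them into an oracle inequality, and finishes with a Kullback--Leibler estimate imported from \cite{DT}. The contraction rate takes a second pass through the argument.

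We know of no other proof of this theorem, although the general theory of Gibbs posteriors offers related routes \cite{Zhang,GM,SM,WY}. The closest is the recent bound of Wang and Yang \cite{WY}, which again rests on two PAC-Bayesian inequalities. Syring and Martin \cite{SM} bound the numerator and the denominator of the posterior separately, with a failure probability that decays only polynomially. Both start from a bound on an exponential moment of the excess loss, which has to be verified in each model and which restricts the temperature.

In this paper we avoid that step. After lifting, the empirical excess risk differs from its mean by at most $S\,\|\theta-\theta^*\|\,\|\theta+\theta^*\|$, where the random variable $S$ does not depend on $\theta$. This one inequality controls the numerator and the denominator of the posterior together. What remains is the prior mass of one ball and the tail of $S$, and each takes a few lines.

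The ingredients are classical. Lifting is taken from PhaseLift \cite{CSV}, and the split of the excess risk into a quadratic term and a noise term is used in \cite{LM}. Restricting the normalizing constant to a small ball is standard \cite{GGV}. Uniform control of the empirical risk was applied to quasi-posteriors, asymptotically, in \cite{CH}. Lemma~\ref{lem_prior} is a small-ball form of the translation argument of Dalalyan and Tsybakov \cite{DT}, and Lemma~\ref{lem_tail} and its proof are due to Pinelis \cite{Pinelis}. Our contribution is to show that these suffice.

Section~\ref{sc_problem} describes the model and the estimator, Section~\ref{sc_theory} states the results, and Section~\ref{sc_conclusion} concludes. Complete proofs are in \ref{sc_proofs}. The estimator is unchanged, so we refer to \cite{Mai} for numerical studies.

\section{Problem and method}
\label{sc_problem}

\subsection{Sparse phase retrieval}

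We observe $(\A_j,y_j)$, where
\begin{equation}
y_j=(\A_j^\top\theta^*)^2+\varepsilon_j,\qquad j=1,\dots,m,
\end{equation}
and $s^*=\|\theta^*\|_0<p$. The pairs $(\A_j,\varepsilon_j)$ are independent, each $\A_j$ has the law of a random vector $\A\in\R^p$, and $\E[\varepsilon_j\mid\A_j]=0$. Norms are Euclidean for vectors and Frobenius for matrices. The empirical risk and the sign-invariant error are
\[
r(\theta)=\frac1{4m}\sum_{j=1}^m\big((\A_j^\top\theta)^2-y_j\big)^2,
\qquad
\ell(\theta)=\|\theta-\theta^*\|\,\|\theta+\theta^*\| .
\]

\subsection{A quasi-Bayesian approach}

Fix $H_1,\varsigma,\lambda>0$ and let $\Theta=\{\theta\in\R^p:\|\theta\|\le H_1\}$. The prior and the Gibbs posterior are the probability measures on $\Theta$ with densities
\begin{equation}
\pi(\theta)\propto\prod_{i=1}^p(\varsigma^2+\theta_i^2)^{-2},
\qquad
\post(\theta)\propto e^{-\lambda r(\theta)}\pi(\theta).
\end{equation}

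\section{Theoretical guarantees}
\label{sc_theory}

\subsection{Assumptions}

\begin{assume}
\label{as_bounded}
For some $C>0$, almost surely $|\A^\top u|\le C$ for all $u\in\Theta$.
\end{assume}

\begin{assume}
\label{as_noise}
For some $\sigma,\xi>0$, we have $\E|\varepsilon_j|^k\le\sigma^2\frac{k!}{2}\xi^{k-2}$ for all $j$ and all integers $k\ge3$.
\end{assume}

\begin{assume}
\label{as_kappa}
For some $\kappa_0>0$, we have $\E|(\A^\top u)(\A^\top v)|\ge\kappa_0\|u\|\|v\|$ for all $u,v\in\R^p$.
\end{assume}

These are the assumptions of \cite{Mai}, with a first correction. There, Assumption~\ref{as_bounded} is printed for all $u\in\R^p$, which forces $\A=0$ and contradicts Assumption~\ref{as_kappa}. We impose it only on $\Theta$, where the proof in \cite{Mai} uses it. We also do not assume that $\A$ is Gaussian, since a standard Gaussian vector satisfies neither version. Both changes weaken the hypotheses. The uniform law on a sphere centred at the origin is an admissible design.

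\subsection{Main results}

As in \cite{Mai}, let $C_1=8(\sigma^2+C^2)$, $C_2=2^6\max(\xi,C)C$ and
\[
\lambda^*=\frac{m}{C_1+2C_2},\qquad \varsigma^*=\frac1{4Cpm}.
\]
We read $s^*\log(mp/s^*)$ as $0$ when $s^*=0$.

\begin{theorem}
\label{thm_main}
Let Assumptions~\ref{as_bounded}--\ref{as_kappa} hold, and let $\lambda\ge\lambda^*$, $\varsigma=\varsigma^*$ and $\|\theta^*\|\le H_1-2p\varsigma$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}
\label{eq_main}
\E_{\theta\sim\post}\big[\|\theta-\theta^*\|^2\|\theta+\theta^*\|^2\big]
\le
\mathfrak{C}\,\max(\sigma,\xi)^2\;\frac{s^*\log(mp/s^*)+\log(2/\delta)}{m},
\end{equation}
where $\mathfrak{C}$ depends only on $H_1,C,\kappa_0,\xi$.
\end{theorem}

\begin{rmk}
The case $\lambda=\lambda^*$ is Theorem~1 of \cite{Mai}, with a second correction: the factor printed there is $\sigma^2$. The two statements coincide when $\sigma\ge\xi$, which includes both noise examples in \cite{Mai}. When $\sigma<\xi$, we obtain the printed inequality with the constant $\mathfrak{C}\xi^2/\sigma^2$.

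This growth as $\sigma\to0$ cannot be avoided. Take $\varepsilon_j=0$, so that Assumption~\ref{as_noise} holds for every $\sigma>0$. On $\Theta$ we have $0\le\lambda^*r\le C^2/32$, and hence $\hat\rho_{\lambda^*}\ge e^{-C^2/32}\pi$. The left side of \eqref{eq_main} is then at least $e^{-C^2/32}\int\ell^2\dd\pi$, a positive number that does not depend on $\sigma$. The proof in \cite{Mai} itself ends with the factor $C_1+C_2$, which is comparable to $\max(\sigma,\xi)^2$ for fixed $C$ and $\xi$.
\end{rmk}

The same proof gives the contraction rate, Theorem~2 of \cite{Mai}.

\begin{theorem}
\label{thm_contraction}
In the setting of Theorem~\ref{thm_main}, let $\delta_m\in(0,1)$. Let $\Theta_m$ be the set of $\theta$ for which $\ell(\theta)^2$ is at most twice the right side of \eqref{eq_main} with $\delta=\delta_m$. Then $\E[\post(\Theta_m)]\ge1-2\delta_m$.
\end{theorem}

The constants need a word of caution. Assumptions~\ref{as_bounded} and~\ref{as_kappa} imply $p\kappa_0\le\E\|\A\|^2\le(C/H_1)^2$. So, here as in \cite{Mai}, the parameters on which $\mathfrak{C}$ depends cannot all stay fixed as $p\to\infty$. Moreover, our proof covers all $\lambda\ge\lambda^*$ at the price of an extra factor $(C/H_1)^4/\kappa_0^2$ in front of $\log(2/\delta)$, which the statement allows. For small $\lambda$, this factor disappears if we bound the posterior density in expectation. We record this variant, which is not needed for Theorems~\ref{thm_main} and~\ref{thm_contraction}.

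\begin{theorem}
\label{thm_explicit}
Let Assumptions~\ref{as_bounded} and~\ref{as_kappa} hold, with $C=\infty$ allowed. Let $0<\lambda\le m/(4\sigma^2)$, $\varsigma>0$ and $\|\theta^*\|\le H_1-2p\varsigma$. Suppose that $\E[e^{u\varepsilon_j}\mid\A_j]\le e^{\sigma^2u^2}$ for all real $u$ with $|u|\le\lambda C^2/(2m)$, and that $M=\sup_{\theta\in\Theta}\E\big[((\A^\top\theta)^2-(\A^\top\theta^*)^2)^2\big]$ is finite. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\int\ell^2\dd\post\le\frac{8m/\lambda+M}{\kappa_0^2\,m}
\Big[4s^*\log\Big(1+\frac{H_1}{\varsigma}\Big)+\log\frac2\delta+D\Big],
\qquad
D=\frac{6\lambda}{m}(H_1p\varsigma)^2\sum_{j=1}^m\|\A_j\|^4 .
\]
\end{theorem}

\begin{rmk}
In addition to Assumptions~\ref{as_bounded}--\ref{as_kappa}, the proof in \cite{Mai} treats the noise as independent of the design, with $\E\varepsilon_j^2\le\sigma^2$. Expanding the exponential then gives $\E e^{u\varepsilon_j}\le1+\sigma^2u^2$ for $|u|\le1/(2\xi)$, so Theorem~\ref{thm_explicit} applies to every $\lambda\le m/\max(4\sigma^2,\xi C^2)$. That proof also bounds $|(\A^\top\theta)^2-(\A^\top\theta^*)^2|$ by $2C$, which Assumption~\ref{as_bounded} guarantees when $C\le2$. In this range $\lambda^*$ is admissible, $8m/\lambda^*+M\le16(C_1+C_2)$, and $D\le1/(H_1^2m)$ at $\varsigma=\varsigma^*$. We thus recover the explicit factor $C_1+C_2$ as well.
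\end{rmk}

\begin{rmk}
Let $\A\sim\mathcal N(0,\mathbf I_p)$ and let the noise be sub-Gaussian, which is the case $C=\infty$. Then $\kappa_0$ is an absolute constant and $M\le12H_1^4$. Take $\lambda=m/(4+4\sigma^2)$ and $\varsigma=(mp)^{-2}$. Outside an event of probability at most $e^{-mp}$, the chi-square variable $\sum_j\|\A_j\|^2$ is at most $5mp$, and so $D\le38H_1^2$. The bound is then of order $(1+\sigma^2)[s^*\log(mp)+\log(2/\delta)]/m$, with a constant that depends only on $H_1$.
\end{rmk}

\section{Conclusion}
\label{sc_conclusion}

The error bound and the contraction rate of \cite{Mai} both follow from one deterministic bound on the posterior density. Since no exponential moment of the loss is used, $\lambda$ needs no upper limit. In particular, the results cover $\lambda=2m/\sigma^2$, which gives the ordinary posterior under Gaussian noise. A Gaussian design combined with noise that is only sub-exponential lies outside Assumption~\ref{as_bounded} and Theorem~\ref{thm_explicit}, and we make no claim about it.

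\appendix
\section{Proofs}
\label{sc_proofs}

Put
\[
f_j(\theta)=(\A_j^\top\theta)^2-(\A_j^\top\theta^*)^2,
\qquad
\Delta(\theta)=4\big(r(\theta)-r(\theta^*)\big)=\frac1m\sum_{j=1}^m\big(f_j^2-2\varepsilon_jf_j\big).
\]
The density of $\post$ with respect to $\pi$ is $g=e^{-\lambda\Delta/4}\big/\int e^{-\lambda\Delta/4}\dd\pi$. Let $B$ be the ball of radius $2p\varsigma$ around $\theta^*$, which lies in $\Theta$ by hypothesis. We have $\ell\le\|\theta\|^2+\|\theta^*\|^2\le2H_1^2$ on $\Theta$, and $\ell\le4H_1p\varsigma$ on $B$.

\begin{proof}[\bf Proof of Theorem~\ref{thm_main}]
Let $L=C/H_1$. Assumption~\ref{as_bounded} says that $\|\A_j\|\le L$.

\medskip\noindent\emph{Step 1: the empirical risk.}
Consider the vectors $X_j=\A_j\otimes\A_j$ and $w=(\theta-\theta^*)\otimes(\theta+\theta^*)$ in $\R^{p^2}$. Then $f_j=X_j^\top w$, $\|X_j\|\le L^2$ and $\|w\|=\ell$. Together with Assumption~\ref{as_kappa}, this gives
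\begin{equation}
\label{eq_mean}
\kappa_0^2\ell^2\le\E f_1^2\le L^4\ell^2 .
\end{equation}
Define the independent centred random vectors
\[
V_j=\Big(H_1^2\big(X_jX_j^\top-\E X_jX_j^\top\big),\ \varepsilon_jX_j\Big)\in\R^{p^2\times p^2}\times\R^{p^2}.
\]
Let $\bar V$ be their average and $S=3\|\bar V\|$. Then $\Delta-\E f_1^2$ is the inner product of $\bar V$ with $(ww^\top/H_1^2,\,-2w)$. On $\Theta$ the latter vector has norm $(\ell^4/H_1^4+4\ell^2)^{1/2}\le3\ell$. By Cauchy--Schwarz, for all $\theta\in\Theta$,
\begin{equation}
\label{eq_cs}
|\Delta-\E f_1^2|\le S\ell\le\frac{\kappa_0^2\ell^2}{2}+\frac{S^2}{2\kappa_0^2}.
\end{equation}

\medskip\noindent\emph{Step 2: the posterior density.}
Since $\varsigma=\varsigma^*$, we have $\ell\le1/(Lm)$ on $B$. So \eqref{eq_mean} and \eqref{eq_cs} give
\[
\Delta\ge\frac{\kappa_0^2\ell^2}{2}-\frac{S^2}{2\kappa_0^2}\quad\text{on }\Theta,
\qquad
\Delta\le\frac{3L^2}{2m^2}+\frac{S^2}{2\kappa_0^2}\quad\text{on }B .
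\]
Use the first bound in the numerator of $g$. In the denominator, restrict the integral to $B$ and use the second. With $a=\lambda\kappa_0^2/8$, we obtain
\begin{equation}
\label{eq_density}
g\le e^{a(Q-\ell^2)}\quad\text{on }\Theta,
\qquad\text{where}\quad
Q=\frac1a\log\frac1{\pi(B)}+\frac{3L^2}{\kappa_0^2m^2}+\frac{2S^2}{\kappa_0^4}.
\end{equation}
Hence $\int e^{a\ell^2}\dd\post\le e^{aQ}$, and Jensen's inequality gives $\int\ell^2\dd\post\le Q$.

\medskip\noindent\emph{Step 3: the size of $Q$.}
Let $t=\log(2/\delta)>1/2$ and $N=s^*\log(mp/s^*)+t$. If $N\ge m/2$, then $\ell^2\le8H_1^4N/m$ on all of $\Theta$, and \eqref{eq_main} holds for any $\mathfrak{C}\ge8H_1^4/\xi^2$.

Suppose that $N<m/2$. Then $t<m$ and $m\ge2$. It follows that $s^*\log2\le N$, so $s^*\le2N<m$. Thus $(s^*)^2\le mp$, which gives $s^*\log(mp)\le2s^*\log(mp/s^*)$. By Lemma~\ref{lem_prior},
\[
\log\frac1{\pi(B)}\le\log2+4s^*\log(1+4CH_1mp)\le c\,N,
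\qquad c=8+8\log(1+4CH_1).
\]
Assumption~\ref{as_noise} gives $\E|\varepsilon_j|^k\le k!\,(\sigma+\xi)^k$ for all $k\ge2$, where for $k=2$ we use $\E\varepsilon_j^2\le(3\sigma^2\xi)^{2/3}\le(\sigma+\xi)^2$. Also $\|V_j\|\le L^2(2C^2+|\varepsilon_j|)$. By Minkowski's inequality, Lemma~\ref{lem_tail} applies with $K=L^2(2C^2+\sigma+\xi)$. So, with probability at least $1-\delta$, we have $S^2\le81K^2t/m$. On this event, since $\lambda\ge\lambda^*$ and $1/m\le N$,
\begin{equation}
\label{eq_Q}
Q\le\Big[\frac{8c\,(C_1+2C_2)+3L^2}{\kappa_0^2}+\frac{162K^2}{\kappa_0^4}\Big]\frac Nm .
\end{equation}
The bracket is a quadratic polynomial in $\sigma$ whose coefficients depend only on $H_1,C,\kappa_0,\xi$. It is therefore at most $\mathfrak{C}\max(\sigma,\xi)^2$ for some $\mathfrak{C}$ depending only on these parameters.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm_contraction}]
Take $\delta=\delta_m$ above. If $N\ge m/2$, then $\Theta\subset\Theta_m$. Otherwise, \eqref{eq_density} gives $\post(\ell^2>Q+t/a)\le e^{-t}=\delta_m/2$. With probability at least $1-\delta_m$, both $Q$ and $t/a$ are at most the right side of \eqref{eq_Q}, and then $\post(\Theta_m)\ge1-\delta_m/2$.
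\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm_explicit}]
We apply Jensen's inequality to the normalizing constant, as in \cite{CSvdV}, and integrate out the noise given the design, as in \cite{JRT,DT}. Let $\eta=\lambda/(4m)$ and $\bar f_j=\pi(B)^{-1}\int_Bf_j\dd\pi$. On $B$ we have $|f_j|\le h_j:=4H_1p\varsigma\|\A_j\|^2$, and $D=\frac32\eta\sum_jh_j^2$. Jensen's inequality on $B$ gives, for each $\theta\in\Theta$,
\[
g(\theta)\le\frac1{\pi(B)}\prod_{j=1}^m\exp\big\{2\eta\varepsilon_j(f_j-\bar f_j)-\eta f_j^2+\eta h_j^2\big\}.
\]
The number $f_j-\bar f_j$ is a difference of two numbers in $[0,C^2]$, so the noise condition applies with $u=2\eta(f_j-\bar f_j)$. Since $\eta\sigma^2\le1/16$, we have $\sigma^2u^2\le\eta(f_j^2+h_j^2)/2$. Therefore
\[
\E\big[e^{-D}g(\theta)\big]\le\frac{(\E e^{-Y})^m}{\pi(B)},\qquad Y=\frac{\eta f_1(\theta)^2}{2}.
\]
By Cauchy--Schwarz and Assumption~\ref{as_kappa}, with $b=\kappa_0^2/(8m/\lambda+M)$,
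\[
1-\E e^{-Y}\ge\E\frac{Y}{1+Y}\ge\frac{(\E\sqrt Y)^2}{1+\E Y}\ge b\,\ell(\theta)^2 .
\]
So $\E[e^{mb\ell(\theta)^2-D}g(\theta)]\le1/\pi(B)$. Integrating against $\pi$ gives $\E\int e^{mb\ell^2-D}\dd\post\le1/\pi(B)$. By the inequalities of Markov and Jensen, $mb\int\ell^2\dd\post\le D-\log(\delta\,\pi(B))$ with probability at least $1-\delta$. Lemma~\ref{lem_prior} finishes the proof.
\end{proof}

\subsection{Lemmas}

\begin{lemma}
\label{lem_prior}
If $\|\theta^*\|\le H_1-2p\varsigma$, then $\pi(B)\ge\frac12(1+H_1/\varsigma)^{-4s^*}$.
\end{lemma}

\begin{proof}
Let $q(u)\propto\prod_i(\varsigma^2+u_i^2)^{-2}$ be the untruncated probability density on $\R^p$. Since $B\subset\Theta$, we have $\pi(B)\ge\int_Bq$. The substitution $x\mapsto1/x$ shows that $\int x^2(1+x^2)^{-2}\dd x=\int(1+x^2)^{-2}\dd x$. Hence $\int\|u\|^2q(u)\dd u=p\varsigma^2$, and by Markov's inequality $q$ gives mass at least $1/2$ to the ball $\{\|u\|\le2p\varsigma\}$. The triangle inequality in $\R^2$ gives
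\[
\sqrt{\varsigma^2+(u_i+\theta_i^*)^2}\le\sqrt{\varsigma^2+u_i^2}+|\theta_i^*|\le\big(1+|\theta_i^*|/\varsigma\big)\sqrt{\varsigma^2+u_i^2}.
\]
So $q(\theta^*+u)\ge(1+H_1/\varsigma)^{-4s^*}q(u)$. Integrate this over that ball.
\end{proof}

The second lemma is a form of the vector Bernstein inequality \cite[Theorems~3.1--3.3]{Pinelis}. We include the Euclidean case of Pinelis's proof.

\begin{lemma}
\label{lem_tail}
Let $V_1,\dots,V_m$ be independent centred random vectors in a Euclidean space, with $\E\|V_j\|^k\le k!\,K^k$ for all integers $k\ge2$. For $0<t\le m$, their average satisfies
\[
\mathbb P\big(\|\bar V\|>3K\sqrt{t/m}\big)\le2e^{-t}.
\]
\end{lemma}

\begin{proof}
The Hessian of the smooth function $F(x)=\cosh\|x\|$ has eigenvalues $\cosh\|x\|$ and $\sinh\|x\|/\|x\|$, both at most $F(x)$. Also $F(x+uz)\le F(x)e^{u\|z\|}$ for $u\ge0$. Taylor's formula with integral remainder therefore gives
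\[
F(x+z)\le\langle\nabla F(x),z\rangle+F(x)\big(e^{\|z\|}-\|z\|\big).
\]
Let $\tau=\frac12\sqrt{t/m}\le\frac12$ and $z_j=\tau V_j/K$. Then $\E z_j=0$ and $\E(e^{\|z_j\|}-\|z_j\|)\le1+\sum_{k\ge2}\tau^k\le e^{2\tau^2}$. Adding the $z_j$ one at a time gives $\E F(\sum_jz_j)\le e^{2m\tau^2}=e^{t/2}$. On the event in the statement, $\|\sum_jz_j\|>3t/2$ and so $F(\sum_jz_j)>\frac12e^{3t/2}$. The claim follows from Markov's inequality.
\end{proof}

\end{document}
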